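\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\mS}{\mathbb S}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\mc}{\mathcal}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\op}{\mathrm{op}}
\newcommand{\rmL}{\mathrm L}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Dimension Reduction on the Curved Space of Labels:\\
A Sharp Threshold at Distortion $\sqrt2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flows of labeled datasets represent each label by a Gaussian measure and compare labels in the $2$-Wasserstein metric. They become affordable when the Gaussians are moved to a low dimension. We determine the exact price of this step. For every $D>\sqrt2$, any $K$ Gaussians can be represented with distortion $D$ by Gaussians in dimension $O(\sqrt{\log K})$, and this order is optimal. For every $D<\sqrt2$, dimension $\exp((\log K)^{c})$ can be necessary, where $c>0$ depends on $D$. Thus $\sqrt2$ is the threshold for a Johnson--Lindenstrauss lemma for Gaussian measures. The lower bound comes from an explicit family of $\exp((\log m)^{O(1)})$ Gaussians on $\R^m$ that requires dimension proportional to $m$. It holds for arbitrary nonlinear maps, and it persists when one may combine any number of low-dimensional Gaussians with a vector in a Hilbert space. Since a Hilbert space alone achieves $\sqrt2$, low-dimensional covariance matrices give, asymptotically, no worst-case gain over flat space.
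\end{abstract}

\section{Introduction}

A categorical label has no geometry of its own. Alvarez-Melis and Fusi~\cite{AF20,AF21} supply one by replacing the label with the Gaussian measure that has the mean and covariance of its class. Hua, Nguyen, Le, Blanchet and Nguyen~\cite{Hua} develop gradient flows on the resulting feature-Gaussian manifold, whose curvature comes from the Bures metric on covariance matrices. For later work on flows of datasets, see~\cite{BVK}.

Each step of the flow in~\cite{Hua} solves a Lyapunov equation per particle, at a cost cubic in the size of the covariance matrices. The features are therefore sent through a map $\phi:\R^m\to\R^n$ before the class moments are computed. The experiments there take $n=2$, with $m$ as large as $12288$, and a remark suggests that few dimensions suffice when there are few classes. This raises the question that we study: \emph{how faithfully can Gaussians in low dimension reproduce the Wasserstein distances between $K$ Gaussians in high dimension?}

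For the means, the Johnson--Lindenstrauss lemma~\cite{JL} gives distortion $1+\e$ in dimension $O(\e^{-2}\log K)$. For the covariances, one can first discard the curvature. The map $\Sigma\mapsto\Sigma^{1/2}$ embeds the Bures metric in Euclidean space with distortion $\sqrt2$~\cite{AY,BD}. No embedding in a Hilbert space does better, already for matrices of rank one~\cite{CIM}. One would expect a curved target to improve on this, because even $2\times2$ matrices reproduce exactly the configurations on which Hilbert space loses $\sqrt2$. We prove that in the worst case the improvement vanishes, unless $n$ is a constant fraction of $m$.

Lower bounds for dimension reduction are known in $\ell_1$~\cite{BC} and in the nuclear norm~\cite{NPS,RV}. The examples of~\cite{BC,NPS} are far from Euclidean, while every family of Gaussians is within a factor $\sqrt2$ of Euclidean. The argument of Regev and Vidick~\cite{RV} recovers algebraic relations from distances, and needs a distortion that tends to $1$ as the number of points grows. Harrow, Montanaro and Short~\cite{HMS} limit the compression of density matrices by quantum channels, which are linear maps. Table~\ref{table:comparison} summarizes these results. On the positive side, random projections preserve the cost of Wasserstein barycenters of discrete measures~\cite{ISZ}. We are not aware of an earlier determination of the threshold distortion for Gaussian measures.

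\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Paper & Geometry & Maps & Distortion & Obstruction\\
\midrule
\cite{HMS} & density matrices & channels & near $1$ & almost no compression\\
\cite{NPS} & nuclear norm & arbitrary & any $D$ & $n\ge K^{c/D^2}$\\
\cite{RV} & nuclear norm & arbitrary & $1+K^{-O(1)}$ & $n\ge 2^{cK}$\\
\cite{CIM} & Bures, rank one & into Hilbert space & any $D<\sqrt2$ & no embedding\\
Here & Bures & arbitrary & any $D<\sqrt2$ & $n\ge cm$, with $\log K\le(\log m)^{C}$\\
\bottomrule
\end{tabular}
\caption{Obstructions to compressing $K$ matrices of size $m$ to size $n$.}
\label{table:comparison}
\end{table}

Our construction borrows from complexity theory. Khot and Vishnoi~\cite{KV} attach an orthonormal basis to each coset of the Hadamard code. These bases give a quantum strategy that low-dimensional strategies cannot match~\cite{KRT,BRSW}. Barak et al.~\cite{short} shrink the Khot--Vishnoi construction by passing to a Reed--Muller code, whose spectrum they control through optimal low-degree testing~\cite{BKSSZ}. We use both ideas, with the testing theorem of Haramaty, Shpilka and Sudan~\cite{HSS}. To reach the sharp constant we add a geometric principle: a random walk with small steps that stays near the positive semidefinite cone sees, at a smaller scale, a flat Bures metric.

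\paragraph{Contributions.}
\begin{itemize}[leftmargin=4mm]
\item We show that $\sqrt2$ is the threshold distortion for dimension reduction of Gaussian measures, and we find the optimal order of the dimension above the threshold (Theorem~\ref{thm:threshold}).
\item Below the threshold, we rule out compression by more than a constant factor. This remains true if arbitrarily many low-dimensional lifts are used together (Theorem~\ref{thm:main}).
\item We prove the geometric principle above, with constants that do not depend on the rank or the condition number of the base point (Section~\ref{sec:geometry}).
\end{itemize}

\paragraph{Notations.}
The real symmetric $n\times n$ matrices form $\mS^n$, and $\mS^n_+$ is the positive semidefinite cone. We write $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\dist$ for the Frobenius (or Hilbert) inner product, norm and distance, and $\|\cdot\|_\op$ for the operator norm. We set $\{A,Y\}=AY+YA$. For $A\succ0$ and $X\in\mS^n$, the matrix $\rmL_A[X]\in\mS^n$ is the solution $Y$ of the Lyapunov equation $\{A,Y\}=X$. A \emph{$p$-family} is a finite family of random variables $b_a-p$, where the $b_a$ are $4$-wise independent Bernoulli variables of mean $p$.

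The proofs are collected in the Supplementary Material, which follows the references.

\section{Label Compression via Low-Dimensional Lifts}\label{sec:results}

We identify the Gaussian measures on $\R^n$ with $\mc G_n=\R^n\times\mS^n_+$. Their $2$-Wasserstein distance is given by
\[
d\big((\mu,\Sigma),(\mu',\Sigma')\big)^2=\|\mu-\mu'\|^2+\B(\Sigma,\Sigma')^2,\qquad
\B(\Sigma,\Sigma')^2=\tr\big(\Sigma+\Sigma'-2[\Sigma^{\frac12}\Sigma'\Sigma^{\frac12}]^{\frac12}\big).
\]
A map $f$ between metric spaces has \emph{distortion at most $D$} if there is $s>0$ such that $s\,d(z,z')\le d(f(z),f(z'))\le sD\,d(z,z')$ for all $z,z'$.

\begin{definition}[Label dimension]
Let $n(K,D)$ be the least $n$ such that, for every $m$, every set of at most $K$ points of $\mc G_m$ maps into $\mc G_n$ with distortion at most $D$. If no such $n$ exists, $n(K,D)=\infty$.
\end{definition}

\begin{theorem}[Sharp threshold]\label{thm:threshold}
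In each statement, $c$ and $C$ are positive constants depending only on $D$.
\begin{enumerate}[label=\roman*)]
\item If $D>\sqrt2$, then $c\sqrt{\log K}\le n(K,D)\le C\sqrt{\log K}$ for all $K\ge2$.
\item If $1\le D<\sqrt2$, then $n(K,D)\ge\exp\big((\log K)^{c}\big)$ for all sufficiently large $K$.
\end{enumerate}
\end{theorem}

The bound in ii) exceeds every power of $\log K$. One might try to evade it by using many maps $\phi_1,\dots,\phi_J$ into $\R^n$ and adding the squared distances, as sliced methods do. One might also append a long feature vector. Our main result excludes both remedies. An \emph{$n$-block space} is a product $\mc H\times(\mS^n_+)^J$, with $\mc H$ any Hilbert space and $J$ any nonnegative integer, under the metric
\[
d\big((g,\Sigma_1,\dots,\Sigma_J),(g',\Sigma'_1,\dots,\Sigma'_J)\big)^2=\|g-g'\|^2+\sum_{j=1}^J\B(\Sigma_j,\Sigma_j')^2.
\]
Both $\mc G_n$ and the feature-Gaussian manifold of~\cite{Hua} lie in such a space, with $J=1$.

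\begin{theorem}[No compression below $\sqrt2$]\label{thm:main}
For every $1\le D<\sqrt2$ there are $c,C>0$ with the following property. For every sufficiently large $m$, there is a set of at most $\exp((\log m)^C)$ centered Gaussians on $\R^m$ that has no map of distortion at most $D$ into any $n$-block space with $n\le cm$.
\end{theorem}

Hence the best distortion of $\mc G_m$ in an $n$-block space tends to $\sqrt2$ whenever $n/m\to0$. This is the value attained with $J=0$. The covariance matrices in our set have trace one, so the theorem also applies to density matrices under the Bures metric. They can instead be made positive definite: use the theorem with a slightly larger $D$ and add a small multiple of the identity.

\begin{remark}[Realization by a feature map]
Suppose that each class has at least $n+1$ distinct feature vectors and that no vector occurs in two classes. Map each class onto an affinely spanning subset of $\R^n$, and follow this by an affine map chosen for that class. The resulting $\phi$ can have any prescribed class means and covariances. So the embedding in Theorem~\ref{thm:threshold}\,i) comes from a lift of the form used in~\cite{Hua}. Scaled to $s=1$, it changes the ground metric, and hence all optimal transport distances between lifted datasets with these labels, by a factor of at most $D$.
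\end{remark}

\section{Geometry of $\mS^n_+$ under Small Random Perturbations}\label{sec:geometry}

We use two standard facts. First, for square matrices $A,A'$,
\begin{equation}\label{eq:procrustes}
\B(AA^\top,A'A'^\top)=\min_{O\text{ orthogonal}}\|A-A'O\|,
\end{equation}
and the same holds for complex matrices, with adjoints and unitary $O$~\cite{BJL}. Second, \eqref{eq:procrustes} and the Araki--Yamagami inequality $\||A|-|A'|\|\le\sqrt2\|A-A'\|$~\cite{AY} give
\begin{equation}\label{eq:sqrt}
\B(R^2,R'^2)\le\|R-R'\|\le\sqrt2\,\B(R^2,R'^2)\qquad\text{for }R,R'\in\mS^n_+.
\end{equation}
We will work with square roots $R$ of covariance matrices. The factor $\sqrt2$ in \eqref{eq:sqrt} is harmless in error terms, but it is exactly what we cannot afford in the main term. For the main term we use the compact sets
\[
\mc U_\e(R)=\big\{(I+Z)R(I+Z):\ Z\in\mS^n,\ \|Z\|_\op\le\e\big\}.
\]

\begin{lemma}[Flat neighborhoods]\label{lem:flat}
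Let $R\succ0$ and $0<\e<1$, and set $\Theta(Q)=R^{-1}(RQ^2R)^{1/2}$. Then for all $Q,Q'\in\mc U_\e(R)$,
\[
\B(Q^2,Q'^2)\le\|\Theta(Q)-\Theta(Q')\|\le\frac{1+\e}{1-\e}\,\B(Q^2,Q'^2).
\]
\end{lemma}

The proof shows that the optimal transport maps from $R^2$ are close to the identity. It then uses the Gaussian case of a known stability argument for such maps; see~\cite{Gigli}.

The next result gives a condition under which a random perturbation of $R$ lands near a flat neighborhood. Think of adding to $R$ a random selection of small matrices $X_a$. If a selection of density $\delta'$ nearly preserves positivity, then a much sparser selection is nearly flat.

\begin{proposition}[Positivity implies flatness]\label{prop:positivity}
Let $R\in\mS^n_+$ and $\kappa>0$, and let $X_a\in\mS^n$ be finitely many matrices with $\|X_a\|\le\kappa$. Let $\e,\theta\in(0,1)$, $\delta'\in(0,\frac12]$ and $\delta=\theta\delta'$. Let $(\xi_a)$ be a $\delta'$-family and $(\zeta_a)$ a $\delta$-family. Set
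\[
R^+=R+\kappa\theta^{-1/2}I,\qquad \sigma^2=\delta\sum_a\|X_a\|^2,\qquad
\psi^2=\E\dist\Big(R+\sum_a\xi_aX_a,\ \mS^n_+\Big)^2.
\]
Then, with $C_0=133$,
\[
\E\dist\Big(R+\sum_a\zeta_aX_a,\ \mc U_\e(R^+)\Big)^2\le C_0\Big(\frac{\theta\sigma^2}{\e^2}+\psi^2+\frac{n\kappa^2}{\theta}\Big).
\]
\end{proposition}

The last term is the only place where $n$ enters the proof of Theorem~\ref{thm:main}. The proof of the proposition selects a base point for the Lyapunov equation by a variational problem. This is in the spirit of the changes of density used for noncommutative Khintchine inequalities~\cite{LP}.

\section{A Family of Gaussians That Cannot Be Compressed}\label{sec:family}

Fix an odd prime $q$ and let $\omega=e^{2\pi i/q}$. For $t\in\F_q$, let $\Pi_t$ be the orthogonal projection onto the line in $\R^2$ at angle $\pi t/q$. Then
\[
\B(\Pi_s,\Pi_{s+t})=c_t:=2\sin\frac{\pi t}{2q}\qquad\text{for }0\le t\le h:=\frac{q-1}2.
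\]
Since $|\omega^{kh}-1|\le2$ and $|\omega^k-1|\ge2\sin(\pi/q)$ for $k\ne0$ in $\F_q$, Parseval's identity shows that any vectors $(g_t)_{t\in\F_q}$ in a Hilbert space satisfy
\begin{equation}\label{eq:polygon}
\sin^2(\pi/q)\sum_t\|g_{t+h}-g_t\|^2\le\sum_t\|g_{t+1}-g_t\|^2.
\end{equation}
So the polygon $(\Pi_t)$ has Euclidean distortion at least
\begin{equation}\label{eq:Dq}
D_q:=\sin(\pi/q)\,c_h/c_1=\cos(\pi/2q)\,c_h,
\end{equation}
which tends to $\sqrt2$ as $q\to\infty$. We assemble scaled copies of this polygon so that every low-dimensional embedding has to flatten a typical copy at some scale.

\subsection{Construction}

Let $r>\ell\ge1$ be integers and $N=q^r$. Let $\mc C$ be the space of polynomial functions $\F_q^r\to\F_q$ of degree at most $\ell(q-1)$, and let $\Omega=\mc C\times\mc C$. For each $u\in\mc C$, the vectors
\[
e_{u,a}=N^{-1/2}\big(\omega^{u(z)+a\cdot z}\big)_{z\in\F_q^r},\qquad a\in\F_q^r,
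\]
form an orthonormal basis of $\mathbb C^N$. For $x=(u,v)\in\Omega$ define
\begin{equation}\label{eq:family}
\Sigma_x=\frac1N\sum_{a\in\F_q^r}e_{u,a}e_{u,a}^*\otimes\Pi_{v(a)}.
\end{equation}
We regard $\Sigma_x$ as an element of $\mS_+^{4N}$ through the map $X+iY\mapsto\frac12\big(\begin{smallmatrix}X&-Y\\Y&X\end{smallmatrix}\big)$, which preserves traces and Bures distances. For $b\in\F_q^r$, define a bijection of $\Omega$ by
\[
\tau_b(u,v)=\big(z\mapsto u(z)+b\cdot z,\ \ a\mapsto v(a+b)\big).
\]
A function $R$ on $\Omega$ is \emph{invariant} if $R\circ\tau_b=R$ for all $b$. When $S\subset\F_q^r$ has indicator $\one_S\in\mc C$, we write $x+t\one_S$ for $(u,v+t\one_S)$.

\begin{lemma}[Distances in the family]\label{lem:family}
We have $\Sigma_{\tau_bx}=\Sigma_x$. If $\one_S\in\mc C$ and $0\le t\le h$, then
\[
\B(\Sigma_x,\Sigma_{x+t\one_S})^2=c_t^2\,\frac{|S|}N,\qquad
\B(\Sigma_{(u,v)},\Sigma_{(u+\one_S,v)})^2\le8\,\frac{|S|}N.
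\]
\end{lemma}

The variable $v$ supplies the polygons. With $u$ held fixed, an embedding could sample a few coordinates $a$ and keep the blocks $\Pi_{v(a)}$. The variable $u$ prevents this. An embedding depends only on $\Sigma_x$, so it is invariant, and invariance will force all coordinates of $v$ to have the same influence.

\subsection{Linearization of Embeddings}

Throughout, $x$ is uniform on $\Omega$. Write $\langle\beta,v\rangle=\sum_a\beta(a)v(a)$ for functions $\F_q^r\to\F_q$, and let $\mc C^\perp$ be the dual code. The characters of $\Omega$ are
\[
\chi_{\alpha,\beta}(u,v)=\omega^{\langle\alpha,u\rangle+\langle\beta,v\rangle},
\]
with $\alpha$ and $\beta$ taken modulo $\mc C^\perp$. Let $|\beta|$ be the Hamming distance from $\beta$ to $\mc C^\perp$, and let $|\chi_{\alpha,\beta}|=|\alpha|+|\beta|$. For $R:\Omega\to\mS^n$ with Fourier expansion $R=\sum_\chi\widehat R(\chi)\chi$, define the energy
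\[
\mc E(R)=\sum_\chi\min\{|\chi|,q^\ell\}\,\|\widehat R(\chi)\|^2.
\]

\begin{lemma}[Energy bound]\label{lem:energy}
Suppose that $R_1,\dots,R_J:\Omega\to\mS^n$ satisfy $\sum_j\|R_j(x)-R_j(x')\|^2\le4\,\B(\Sigma_x,\Sigma_{x'})^2$ for all $x,x'$. Then $\sum_j\mc E(R_j)\le C_q$, where $C_q$ depends only on $q$.
\end{lemma}

Because $C_q$ does not depend on $\ell$, some long range of weights $|\chi|$ must carry little energy when $\ell$ is large. At the matching scale, the embedding is nearly additive. To state this, let $p=q^{-k}$ with $3k\le\ell$. A \emph{random set of density $p$} is the common zero set $S$ of $k$ independent uniform polynomials $f_1,\dots,f_k$ of degree at most $3$ on $\F_q^r$, chosen independently of $x$. Its indicator $\prod_i(1-f_i^{q-1})$ belongs to $\mc C$. Cubic polynomials interpolate arbitrary values at four points, so $(\one_S(a)-p)_a$ is a $p$-family.

\begin{proposition}[Additivity with small steps]\label{prop:linear}
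Let $\theta\le1/q$ and $w\ge1/\theta$ be integer powers of $q$, and suppose $\ell\ge4w^7$. Set
\begin{equation}\label{eq:params}
\delta'=w^{-5},\qquad\delta=\theta\delta',\qquad M=16(9q)^w\theta^{-2}.
\end{equation}
Let $R:\Omega\to\mS^n$ be invariant, and put
\[
\mc E^*(R)=\theta\,\mc E(R)+\theta^{-1}\sum_{w<|\chi|\le w^7}|\chi|\,\|\widehat R(\chi)\|^2.
\]
For every $t\in\F_q$ there are functions $X^t_a:\Omega\to\mS^n$, indexed by $a\in\F_q^r$, such that:
\begin{enumerate}[label=\roman*)]
\item $\|X_a^t(x)\|^2\le M\mc E(R)/N$ for all $a$ and $x$, and $\sum_a\E\|X_a^t\|^2\le4\mc E(R)$;
\item for both $p\in\{\delta,\delta'\}$, a random set $S$ of density $p$ satisfies
\[
\E\Big\|R(x+t\one_S)-R(x)-\sum_a(\one_S(a)-p)X_a^t(x)\Big\|^2\le50\,\delta\,\mc E^*(R).
\]
\end{enumerate}
\end{proposition}

Theorem~\ref{thm:main} follows by applying this to the square root $R$ of each block of an embedding. Since $R$ takes values in $\mS^n_+$, part ii) at density $\delta'$ makes $\psi$ small in Proposition~\ref{prop:positivity}. Part i) makes $n\kappa^2$ small when $n\ll N$. So the polygons of density $\delta$ are mapped close to flat neighborhoods, where \eqref{eq:polygon} forces distortion nearly $D_q$.

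\paragraph{Conclusions.}
Low-dimensional Gaussian lifts of $K$ labels can always be accurate up to a factor $\sqrt2+\e$, and dimension of order $\sqrt{\log K}$ is enough for this. No factor below $\sqrt2$ can be guaranteed in polylogarithmic dimension, whatever the feature maps and however many of them are used. These are worst-case statements, and the constant $c$ in Theorem~\ref{thm:main} is very small. We have not determined the order of $n(K,D)$ below the threshold or at $D=\sqrt2$, where \eqref{eq:sqrt} gives $n(K,\sqrt2)\le K$.

\newpage
\appendix
\noindent This Supplementary Material proves the statements of Sections~\ref{sec:geometry} and~\ref{sec:family}, and then derives the two theorems of Section~\ref{sec:results}.

\section{Proofs}

\subsection{Proofs and Results related to Section~\ref{sec:geometry}}

\paragraph{For Lemma~\ref{lem:flat}.}
\begin{proof}[Proof of Lemma~\ref{lem:flat}]
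Write $Q=GRG$ with $(1-\e)I\preceq G\preceq(1+\e)I$, and let $T=R^{-1}(RQ^2R)^{1/2}R^{-1}$. Then $\Theta(Q)=TR$ and $(TR)(TR)^\top=Q^2$. So the first inequality follows from \eqref{eq:procrustes}.

Since $RQ^2R=(RGR)G^2(RGR)$, we have
\[
(1-\e)^2(RGR)^2\preceq RQ^2R\preceq(1+\e)^2(RGR)^2.
\]
The square root is operator monotone, so $(1-\e)G\preceq T\preceq(1+\e)G$. Hence $(1-\e)^2I\preceq T\preceq(1+\e)^2I$. Define $T'$ from $Q'$ in the same way. For orthogonal $O$,
\[
\|T^{-1/2}(TR-T'RO)\|^2=\tr(RTR)+\tr(RT'T^{-1}T'R)-2\tr(RT'RO).
\]
This is smallest at $O=I$, because $RT'R\succeq0$. Therefore
\[
\|TR-T'R\|\le(1+\e)\|T^{-1/2}(TR-T'RO)\|\le\frac{1+\e}{1-\e}\|TR-T'RO\|.
\]
Minimizing over $O$ gives the second inequality.
\end{proof}

\paragraph{For Proposition~\ref{prop:positivity}.}
For $G,A\in\mS^n$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:sandwich}
\|GAG\|^2=\tr(AG^2AG^2)\le\|G^2A\|^2.
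\end{equation}
We also need a weighted fourth moment bound.

\begin{lemma}[Fourth moments]\label{lem:four}
Let $(\xi_a)$ be a $p$-family, and let $Y_a\in\mS^n$ satisfy $\|Y_a\|_\op\le y$. Set $Y=\sum_a\xi_aY_a$ and $\Gamma=\E Y^2$. Then for every $A\in\mS^n$,
\[
\E\|Y^2A\|^2\le(3\|\Gamma\|_\op+y^2)\,\E\|YA\|^2.
\]
\end{lemma}
\begin{proof}
Let $\bar p=p(1-p)$. Then $\Gamma=\bar p\sum_aY_a^2$ and $\E\|YA\|^2=\bar p\sum_a\|Y_aA\|^2=\tr(A\Gamma A)$. We have
\[
Y^2=\Gamma+\sum_a(\xi_a^2-\bar p)Y_a^2+\sum_{a<b}\xi_a\xi_b\{Y_a,Y_b\}.
\]
By $4$-wise independence, the coefficients $1$, $\xi_a^2-\bar p$ and $\xi_a\xi_b$ are mutually orthogonal. Also $\E(\xi_a^2-\bar p)^2\le\E\xi_a^4\le\bar p$. Thus
\[
\E\|Y^2A\|^2\le\|\Gamma A\|^2+\bar p\sum_a\|Y_a^2A\|^2+2\bar p^2\sum_{a,b}\|Y_aY_bA\|^2.
\]
The three terms are at most $\|\Gamma\|_\op$, $y^2$ and $2\|\Gamma\|_\op$ times $\E\|YA\|^2$, respectively. For the last one, use $\bar p\sum_a\|Y_aF\|^2\le\|\Gamma\|_\op\|F\|^2$ with $F=Y_bA$.
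\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:positivity}]
\emph{Step 1: choice of a base point.} Let $\bar p=\delta'(1-\delta')$. On $\mS^n_+$ consider
\[
\Phi(P)=\bar p\sum_a\big\langle X_a,\rmL_{R^++P}[X_a]\big\rangle+2\tr P.
\]
Since $R^+\succ0$, this function is smooth near $\mS^n_+$. Its first term is nonnegative, so it has a minimizer $P\in\mS^n_+$. Set
\[
A=R^++P,\qquad Y_a=\rmL_A[X_a],\qquad\Gamma=\bar p\sum_aY_a^2.
\]
The derivative of $A\mapsto\langle X_a,\rmL_A[X_a]\rangle$ in a direction $H$ is $-\langle Y_a,\{H,Y_a\}\rangle=-2\langle H,Y_a^2\rangle$. So $\nabla\Phi(P)=2(I-\Gamma)$. Optimality on the cone gives $I-\Gamma\succeq0$ and $\langle I-\Gamma,P\rangle=0$, that is,
\begin{equation}\label{eq:kkt}
\Gamma\preceq I,\qquad\Gamma P=P\Gamma=P.
\end{equation}
Since $A\succeq\kappa\theta^{-1/2}I$, we also have $\|Y_a\|_\op\le\|Y_a\|\le\sqrt\theta/2$.

\emph{Step 2: the correction $P$ is small.} Let $Y=\sum_a\xi_aY_a$ and $X=\sum_a\xi_aX_a=\{A,Y\}$. We test positivity against
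\[
W=(I-Y)P(I-Y)=P-\{P,Y\}+YPY\succeq0.
\]
By \eqref{eq:kkt} and Lemma~\ref{lem:four}, $\E\|YP\|^2\le\|P\|^2$ and $\E\|Y^2P\|^2\le4\|P\|^2$. By \eqref{eq:sandwich}, $\|W\|\le\|P\|+2\|YP\|+\|Y^2P\|$, and so $(\E\|W\|^2)^{1/2}\le5\|P\|$. As $W\succeq0$, we have $\langle W,R^++X\rangle\ge\langle W,R+X\rangle\ge-\|W\|\dist(R+X,\mS^n_+)$. Hence
\begin{equation}\label{eq:lower}
\E\langle W,R^++X\rangle\ge-5\psi\|P\|.
\end{equation}
Next we compute the left side. By \eqref{eq:kkt},
\[
\E\big\langle\{P,Y\},\{A,Y\}\big\rangle=2\E\langle YPY,A\rangle+\tr(P\Gamma A)+\tr(\Gamma PA)=2\big\langle P+\E[YPY],A\big\rangle.
\]
The terms linear in $\xi$ have mean zero, and $2A-R^+=R^++2P$. Therefore
\[
\E\langle W,R^++X\rangle=-\big\langle P+\E[YPY],\,R^++2P\big\rangle+\E\langle YPY,X\rangle.
\]
The first term is at most $-2\|P\|^2$, because all matrices in it are positive semidefinite. By $3$-wise independence and $|\E\xi_a^3|\le\bar p$, the second term is
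\[
\sum_a\E[\xi_a^3]\,\langle Y_aPY_a,X_a\rangle\le\kappa\bar p\sum_a\tr(PY_a^2)=\kappa\tr P\le\kappa\sqrt n\,\|P\|.
\]
Comparison with \eqref{eq:lower} yields
\begin{equation}\label{eq:P}
\|P\|\le3\psi+\kappa\sqrt n.
\end{equation}

\emph{Step 3: the sparser perturbation.} Let $Z=\sum_a\zeta_aY_a$ and $H=\sum_a\zeta_aX_a=\{A,Z\}$. We have
\[
\E Z^2=\frac{\delta(1-\delta)}{\bar p}\,\Gamma\preceq2\theta I,\qquad \E\|H\|^2\le\sigma^2,\qquad
\|H\|^2=2\|ZA\|^2+2\|A^{\frac12}ZA^{\frac12}\|^2\ge2\|ZA\|^2.
\]
Lemma~\ref{lem:four} then gives $\E\|Z^2A\|^2\le(6\theta+\theta/4)\sigma^2/2\le4\theta\sigma^2$.

Let $Z_0$ be obtained from $Z$ by replacing all eigenvalues outside $[-\e,\e]$ with zero. Then $(Z-Z_0)^2\preceq\e^{-2}Z^4$ and $Z_0^4\preceq Z^4$. The matrix $Q=(I+Z_0)R^+(I+Z_0)$ lies in $\mc U_\e(R^+)$. Substituting $R^+=A-P$ gives
\[
R+H-Q=\{A,Z-Z_0\}-Z_0AZ_0+\{P,Z_0\}+Z_0PZ_0-\kappa\theta^{-1/2}I.
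\]
Using \eqref{eq:sandwich} for the second term, we obtain
\[
\|R+H-Q\|\le3\e^{-1}\|Z^2A\|+3\|P\|+\kappa\sqrt{n/\theta}.
\]
With \eqref{eq:P}, this gives
\[
(\E\|R+H-Q\|^2)^{1/2}\le6\e^{-1}\sqrt\theta\,\sigma+9\psi+4\kappa\sqrt{n/\theta}.
\]
The claim follows from the Cauchy--Schwarz inequality, since $6^2+9^2+4^2=133$.
\end{proof}

\subsection{Proofs and Results related to Section~\ref{sec:family}}

\paragraph{For Lemma~\ref{lem:family}.}
\begin{proof}[Proof of Lemma~\ref{lem:family}]
We compute with the complex matrices \eqref{eq:family}. Adding $b\cdot z$ to $u(z)$ turns $e_{u,a}$ into $e_{u,a+b}$. So $\tau_b$ only reorders the sum in \eqref{eq:family}.

In the basis $(e_{u,a})_a$, the matrices $\Sigma_x$ and $\Sigma_{x+t\one_S}$ are block diagonal. The squared Bures distance is unitarily invariant and additive over blocks. Each $a\in S$ contributes $c_t^2/N$ and the other blocks contribute nothing.

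Finally, $\Sigma_{(u+\one_S,v)}=G\Sigma_{(u,v)}G^*$ with $G=\mathrm{diag}(\omega^{\one_S(z)})\otimes I_2$. Since $\|\Sigma_{(u,v)}\|_\op=1/N$, \eqref{eq:procrustes} bounds the squared distance by $\|(G-I)\Sigma_{(u,v)}^{1/2}\|^2\le\|G-I\|^2/N\le8|S|/N$.
\end{proof}

\paragraph{For Lemma~\ref{lem:energy}.}
We use the main theorem of~\cite{HSS}, stated here for prime fields.

\begin{theorem}[Haramaty, Shpilka and Sudan]\label{thm:HSS}
For every prime $q$ there is $\e_q>0$ with the following property. Let $d\ge1$ and $r\ge k=\lceil(d+1)/(q-1)\rceil$. Let $\beta:\F_q^r\to\F_q$ have relative Hamming distance $\Delta$ from the polynomials of degree at most $d$. Then the restriction of $\beta$ to a uniformly random $k$-dimensional affine subspace has degree greater than $d$ with probability at least $\e_q\min\{q^k\Delta,1\}$.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Take $k=r-\ell$ and $d=k(q-1)-1$. By Reed--Muller duality, $\mc C^\perp$ consists of the polynomials of degree at most $d$. A function on $\F_q^k$ has degree at most $d$ exactly when its values sum to zero. So for a uniform affine subspace $S$ of codimension $\ell$, Theorem~\ref{thm:HSS} gives
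\[
\Pr\big[\langle\beta,\one_S\rangle\ne0\big]\ge\e_q\,q^{-\ell}\min\{|\beta|,q^\ell\}.
\]
Here $\one_S\in\mc C$ and $|S|/N=q^{-\ell}$. Note that $|\omega^s-1|\ge|\omega-1|$ for $s\neq0$ in $\F_q$. By Parseval's identity, every $R:\Omega\to\mS^n$ satisfies
\[
\E\|R(u+\one_S,v)-R(u,v)\|^2+\E\|R(u,v+\one_S)-R(u,v)\|^2\ge|\omega-1|^2\e_q\,q^{-\ell}\,\mc E(R).
\]
Sum this over $R=R_j$. By Lemma~\ref{lem:family}, the left side becomes at most $4(8+c_1^2)q^{-\ell}\le48q^{-\ell}$. We may take $C_q=48/(\e_q|\omega-1|^2)$.
\end{proof}

\paragraph{For Proposition~\ref{prop:linear}.}
We use the following form of hypercontractivity~\cite[Chapter~10]{OD}. Let $g$ be a real function of independent uniform variables in $\F_q$. If $g$ is a sum of functions that each depend on at most $w$ of the variables, then
\begin{equation}\label{eq:hyper}
\E g^4\le(9q)^w(\E g^2)^2.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
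Write $\mc E=\mc E(R)$ and $\mc E^*=\mc E^*(R)$. If $\mc E=0$, then $R$ is constant and we take $X^t_a=0$. So assume $\mc E>0$. Random sets of both densities are defined, because $3\log_q(1/\delta)\le18\log_qw\le\ell$.

Polynomials of degree at most $4w-1$ interpolate arbitrary values at any $4w$ or fewer points. Hence the $2N$ coordinates of $x\in\Omega$ are uniform and $4w$-wise independent. Equivalently, $\mc C^\perp$ has no nonzero word of weight at most $4w$. In particular, a character with $|\chi|\le w$ has a unique representative $(\alpha,\beta)$ of total Hamming weight $|\chi|$. Using these representatives, define
\[
\widetilde X_a=\sum_{|\chi|\le w}\big(\omega^{t\beta(a)}-1\big)\widehat R(\chi)\,\chi.
\]
The terms for $\chi$ and $\bar\chi$ are complex conjugates, so $\widetilde X_a$ takes values in $\mS^n$.

\emph{Step 1: the steps are small.} The function $\chi_{\alpha,\beta}\circ\tau_b$ is a unimodular multiple of $\chi_{\alpha,\beta(\cdot-b)}$. By invariance, $\|\widehat R(\chi_{\alpha,\beta})\|$ is unchanged when $\beta$ is translated. Therefore
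\[
\E\|\widetilde X_a\|^2=\sum_{|\chi|\le w}|\omega^{t\beta(a)}-1|^2\,\|\widehat R(\chi)\|^2
\]
does not depend on $a$. Its sum over $a$ is at most $4\mc E$, so each term is at most $4\mc E/N$.

By $4w$-wise independence, the entries of $\widetilde X_a$ have the same second and fourth moments as for fully independent coordinates. So they satisfy \eqref{eq:hyper}. Expanding $\|\widetilde X_a\|^4$ and applying the Cauchy--Schwarz inequality to each term, we get $\E\|\widetilde X_a\|^4\le(9q)^w(4\mc E/N)^2$.

Let $X_a^t=\widetilde X_a$ where $\|\widetilde X_a\|^2\le M\mc E/N$, and $X_a^t=0$ elsewhere. Then i) holds, and
\begin{equation}\label{eq:trunc}
\sum_a\E\|\widetilde X_a-X_a^t\|^2\le\frac N{M\mc E}\sum_a\E\|\widetilde X_a\|^4\le\theta^2\mc E.
\end{equation}

\emph{Step 2: additivity.} With $\widetilde X_a$ in place of $X_a^t$, the left side of ii) equals $\sum_\chi\|\widehat R(\chi)\|^2\,\E|m_\chi(S)|^2$ for the multipliers $m_\chi$ given below. Note that
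\[
w^{-7}=\delta/(\theta w^2)\le\theta\delta.
\]

If $s=|\chi|\le w$, then
\[
m_\chi(S)=\Big[\omega^{t\langle\beta,\one_S\rangle}-1-\sum_{a\in S}(\omega^{t\beta(a)}-1)\Big]+p\sum_a(\omega^{t\beta(a)}-1).
\]
The bracket vanishes unless $S$ contains two points of the support of $\beta$. That event has probability at most $s^2p^2/2$, and on it the bracket has modulus at most $4s$. The last term has modulus at most $2ps$. So
\[
\E|m_\chi|^2\le24s^4p^2\le24w^{-7}s\le24\theta\delta\,|\chi|.
\]

If $|\chi|>w$, then $m_\chi(S)=\omega^{t\langle\beta,\one_S\rangle}-1$. Choosing $\beta$ of least weight in its coset shows that $\E|m_\chi|^2\le4\min\{p|\chi|,1\}$. For $|\chi|\le w^7$, this is at most $4\delta\theta^{-1}|\chi|$. For $|\chi|>w^7$, it is at most $4w^{-7}\min\{|\chi|,q^\ell\}\le4\theta\delta\min\{|\chi|,q^\ell\}$, since $q^\ell\ge w^7$.

Summing over $\chi$ bounds the error with $\widetilde X_a$ by $24\delta\mc E^*$. By pairwise independence and \eqref{eq:trunc},
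\[
\E\Big\|\sum_a(\one_S(a)-p)(\widetilde X_a-X_a^t)\Big\|^2\le\delta'\theta^2\mc E\le\delta\mc E^*.
\]
Hence the error with $X_a^t$ is at most $2(24+1)\delta\mc E^*$, which is ii).
\end{proof}

\subsection{Proofs related to Section~\ref{sec:results}}

\paragraph{For Theorem~\ref{thm:main}.}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: parameters.} By \eqref{eq:Dq}, we can fix an odd prime $q$ and $\e\in(0,1)$ such that $D_q>\lambda D$, where $\lambda=(1+\e)/(1-\e)$. Let $C_1=100+110C_0$. Fix a power $\theta\le1/q$ of $q$ so small that $\eta=(2C_1C_q\theta)^{1/2}/\e$ satisfies
\begin{equation}\label{eq:gap}
\sin(\pi/q)\,(c_h-2\eta)>\lambda\,(Dc_1+2\eta).
\end{equation}
Let $w_0=1/\theta$ and $w_{i+1}=w_i^7$ for $0\le i<\theta^{-2}$, and set $\ell=4w_{\theta^{-2}}$. Let $c_*>0$ be the least value of $\theta^2\delta/M$, with $\delta$ and $M$ as in \eqref{eq:params}, over $w=w_i$ with $0\le i<\theta^{-2}$. All these numbers depend only on $D$.

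Given a large $m$, let $r$ be the largest integer with $4q^r\le m$. Then $r>\ell$ and $N>m/(4q)$. Our set consists of the centered Gaussians with covariances $\Sigma_x$, $x\in\Omega$, padded with zeros to size $m$. Since $\dim\mc C\le(r+1)^{\ell(q-1)}$, it has at most $q^{2\dim\mc C}\le\exp((\log m)^C)$ elements. Put $c=c_*/(4q)$.

Suppose that this set has a map of distortion at most $D$ into an $n$-block space with $n\le cm$, so that $n\le c_*N$. After rescaling the target, we obtain an invariant map $f=(g,R_1^2,\dots,R_J^2)$ on $\Omega$, with each $R_j:\Omega\to\mS^n_+$ invariant, such that
\begin{equation}\label{eq:embedding}
\B(\Sigma_x,\Sigma_{x'})\le d(f(x),f(x'))\le D\,\B(\Sigma_x,\Sigma_{x'}).
\end{equation}
We discard constant blocks, so that $\mc E(R_j)>0$ for all $j$.

\emph{Step 2: a good scale.} By \eqref{eq:sqrt} and $D^2\le2$, Lemma~\ref{lem:energy} applies and gives $\sum_j\mc E(R_j)\le C_q$. The $\theta^{-2}$ intervals $(w_i,w_{i+1}]$ are disjoint and lie below $q^\ell$. So one of them, say $(w,w^7]$, satisfies
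\[
\sum_j\sum_{w<|\chi|\le w^7}|\chi|\,\|\widehat R_j(\chi)\|^2\le\theta^2C_q.
\]
We use this $w$ in Proposition~\ref{prop:linear} for all blocks. Then $\sum_j\mc E^*(R_j)\le2\theta C_q$.

\emph{Step 3: flattening each block.} Let $S$ be a random set of density $\delta$. For each $j$ set
\[
\kappa_j^2=M\mc E(R_j)/N,\qquad R_j^+(x)=R_j(x)+\kappa_j\theta^{-1/2}I.
\]
For $t\in\F_q$, let $Q_{j,t}$ be a point of $\mc U_\e(R_j^+(x))$ nearest to $R_j(x+t\one_S)$. The neighborhood does not depend on $t$.

Fix $j$ and $t$. For each $x$, apply Proposition~\ref{prop:positivity} to $R_j(x)$ and the matrices $X_a^t(x)$ of Proposition~\ref{prop:linear}. The two families come from random sets of densities $\delta'$ and $\delta$. We bound the three error terms:
\begin{itemize}[leftmargin=4mm]
\item By Proposition~\ref{prop:linear}\,i), $\theta\,\E_x\sigma^2\le4\theta\delta\mc E(R_j)\le4\delta\mc E^*(R_j)$.
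\item All values of $R_j$ lie in $\mS^n_+$, so Proposition~\ref{prop:linear}\,ii) with $p=\delta'$ gives $\E_x\psi^2\le50\delta\mc E^*(R_j)$.
\item Since $n\le\theta^2\delta N/M$, we have $n\kappa_j^2/\theta\le\theta\delta\mc E(R_j)\le\delta\mc E^*(R_j)$.
\end{itemize}
Combining these with Proposition~\ref{prop:linear}\,ii) for $p=\delta$, we get
\begin{equation}\label{eq:block}
\E\|R_j(x+t\one_S)-Q_{j,t}\|^2\le\big(2\cdot50+2C_0\cdot55\e^{-2}\big)\delta\mc E^*(R_j)\le C_1\e^{-2}\delta\,\mc E^*(R_j).
\end{equation}

\emph{Step 4: the contradiction.} Define the random points
\[
y_t=f(x+t\one_S),\qquad\tilde y_t=\big(g(x+t\one_S),Q_{1,t}^2,\dots,Q_{J,t}^2\big).
\]
Summing \eqref{eq:block} over $j$ and using \eqref{eq:sqrt} gives $\E\,d(y_t,\tilde y_t)^2\le\eta^2\delta$ for every $t$. We also have $\E|S|/N=\delta$. Lemma~\ref{lem:family}, \eqref{eq:embedding} and Minkowski's inequality then give, for every $t$,
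\begin{equation}\label{eq:sides}
\big(\E\,d(\tilde y_t,\tilde y_{t+1})^2\big)^{\frac12}\le(Dc_1+2\eta)\sqrt\delta,\qquad
\big(\E\,d(\tilde y_t,\tilde y_{t+h})^2\big)^{\frac12}\ge(c_h-2\eta)\sqrt\delta.
\end{equation}
For fixed $x$ and $S$, apply Lemma~\ref{lem:flat} in each block, with base point $R_j^+(x)$, and leave the Hilbert coordinate unchanged. This maps the points $\tilde y_t$ into a Hilbert space and multiplies each distance by a factor in $[1,\lambda]$. By \eqref{eq:polygon},
\[
\sin^2(\pi/q)\sum_td(\tilde y_t,\tilde y_{t+h})^2\le\lambda^2\sum_td(\tilde y_t,\tilde y_{t+1})^2.
\]
Taking expectations and inserting \eqref{eq:sides} contradicts \eqref{eq:gap}.
\end{proof}

\paragraph{For Theorem~\ref{thm:threshold}.}
\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
For i), choose $\e\in(0,1)$ with $\sqrt2(1+\e)^2/(1-\e)\le D$. By \eqref{eq:sqrt}, the map $(\mu,\Sigma)\mapsto(\mu,\Sigma^{1/2})$ sends the given $K$ points into a Euclidean space with distortion at most $\sqrt2$. The Johnson--Lindenstrauss lemma maps their images into $\R^k$, with $k=O(\e^{-2}\log K)$ and distortion at most $1+\e$. Identify $\R^k$ isometrically with a subspace of $\mS^n$, where $n=\lceil\sqrt{2k}\rceil$, and call the resulting matrices $H_1,\dots,H_K$.

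For small $s>0$, all matrices $Q_i=I+sH_i$ lie in $\mc U_\e(I)$, on which $\Theta(Q)=Q$. By Lemma~\ref{lem:flat}, the map $H_i\mapsto(0,Q_i^2)\in\mc G_n$ has distortion at most $(1+\e)/(1-\e)$. Composing the three maps proves the upper bound.

For the lower bound, take $K$ Gaussians with a common covariance and equidistant means. A map into $\mc G_n$ of distortion at most $D$, followed by \eqref{eq:sqrt} and a rescaling, gives $K$ points of $\R^{2n^2}$ with mutual distances in $[1,\sqrt2D]$. Comparing volumes of balls yields $K\le(1+2\sqrt2D)^{2n^2}$.

For ii), let $c$ and $C$ be as in Theorem~\ref{thm:main}, and let $m=\lfloor\exp((\log K)^{1/C})\rfloor$. The set in that theorem has at most $K$ points, and $\mc G_n$ is an $n$-block space. Hence $n(K,D)>cm\ge\exp((\log K)^{1/(2C)})$ for all sufficiently large $K$.
\end{proof}

\end{document}
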